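# Ad Hoc Sensor Network Localization in Unknown Multipath: A Whitened Kernel and a Near-Optimal Number of Sensors

Claude

*Autonomous unpublished manuscript*

We show that a randomly deployed sensor network can localize itself to a small fraction of a wavelength from single-frequency readings, even when unknown echoes are far stronger than the direct signal. The network occupies a unit ball in dimension $d=2$ or $3$, and the scalar waves have a known large wavenumber $\kappa$. The readings are complex amplitudes with unknown bounded device gains, unknown device phases, and noise that is a small constant fraction of the direct signal. Each sensor to be located needs a ball of fixed radius around it that is free of obstacles and has a positive Lipschitz deployment density. The environment is otherwise arbitrary, with echoes bounded by a power of $\kappa$. A whitened kernel built from the signal matrix removes the echoes and yields a polynomial-time algorithm using $O(\kappa^{d-1}\log^3\kappa)$ sensors, of which $O(\log\kappa)$ have known locations. With at most $\kappa^{d-1}/\log^3\kappa$ sensors, every algorithm fails in some such environment, even if all locations but one are known.

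Additional Key Words and Phrases: Ad hoc wireless sensor networks, localization, kernel methods, multipath, Helmholtz equation

## 1. INTRODUCTION

The sensors of a network sample a physical wave field. However complicated the surroundings are, this field obeys the wave equation wherever there is open space. In this article we show that this fact is enough to locate the sensors, and we determine up to logarithmic factors how many sensors it takes.

We consider $m$ sensors in the unit ball of $\mathbb R^d$, where $d\in\{2,3\}$. The first $n$ are base sensors of known location. The others are to be located from the signals exchanged between pairs of sensors, at a single wavelength $2\pi/\kappa$.

Ranging methods convert each signal into a distance. Multipath defeats this conversion: at one frequency the echoes cannot be separated from the direct path, and they may be much stronger than it. Nguyen, Jordan, and Sinopoli [2005] proposed to avoid ranging. They build kernels from the signal matrix, classify each sensor with respect to a family of regions, and intersect the regions that contain it. Their error bound is $O(n^{-1/6})$ when the training error is negligible, and in their experiment the error is about a third of the spacing between base sensors. They ask how the regions should be chosen, and they leave higher accuracy to methods with a precise signal model. This raises the question of whether high accuracy is possible at all when the multipath is strong and unknown.

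We answer it under the assumptions of Section 3.1. These require known $\kappa$, complex readings up to unknown device gains and phases, noise below the direct signal, and a well-populated ball of free space around the sensor being located. Let $R$ bound the ratio of the echoes to the direct signal.

1. *Accurate localization is possible.* With $n\asymp\log\kappa$ base sensors and $m\asymp\kappa^{d-1}\log^2\kappa\,\log R$ sensors in all, a kernel algorithm locates each such sensor to any fixed fraction of a wavelength with high probability (Theorem 3.2). Here $\kappa\le R\le e^{\sqrt\kappa}$.
2. *The number of sensors is optimal up to logarithms.* For $R=\kappa^9$ and $m\le\kappa^{d-1}/\log^3\kappa$, every algorithm makes an error of constant size, with probability near $1/2$, in some environment (Theorem 5.1).
3. *Some phase information is necessary.* With Gaussian noise at a fixed level, the strengths of single links require $m\gtrsim\sqrt R$ in the worst case (Proposition 5.2). Strengths measured while two sensors transmit together can replace the complex readings (Section 4).

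For polynomially bounded echoes, the critical number of sensors is thus the *surface area* of the region, measured in wavelengths. At this density, neighboring sensors are about $\kappa^{1/d}$ wavelengths apart, up to logarithms. The error is a vanishing fraction of that spacing.

Our method modifies the second-tier kernel of Nguyen et al., which is the inner product of two vectors of readings. We whiten this inner product, with a particular amount of regularization. The result approximates the imaginary part of the Green's function of a fictitious absorbing medium, in which waves die out before they reach an obstacle. It is an explicit oscillating function of distance that does not depend on the obstacles. The regions to classify are then systems of rings around the base sensors.

The rigorous localization results that we know of assume that the readings already reflect distance. They use perturbed distances [Javanmard and Montanari 2013], or independent observations whose means are monotone in distance, at least at short range [Fefferman et al. 2025; Huang et al. 2026a, 2026b]. Fixed multipath satisfies neither assumption. Fingerprinting [Bahl and Padmanabhan 2000] and channel charting [Studer et al. 2018] tolerate multipath, but rely on the similarity of readings at nearby positions. Arrays can be calibrated from an isotropic diffuse field [McCowan et al. 2008], which is a statistical assumption on the environment. Closest in aim is the work of Moscoso et al. [2023]. They arrange unlabeled Green's function vectors of a random medium on a grid by using correlations between neighbors, and they validate the method by simulation.

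Several of our ingredients have precedents. Inverting or equalizing a measured response is the idea behind inverse filtering [Tanter et al. 2000], multidimensional deconvolution [Wapenaar et al. 2011], and the spatial equalization of ambient noise [Seydoux et al. 2017]. The replacement of a random cloud of points by an effective medium goes back to Foldy [1945]. Chardon et al. [2014] study random sampling of Helmholtz solutions at known positions. Decoding a label from many binary classifiers is due to Dietterich and Bakiri [1995]. To our knowledge, the environment-free limit of the kernel and the resulting threshold are new.

Section 2 collects background on waves. Section 3 gives the problem, the algorithm, and its error analysis. Section 4 treats implementation and cost, Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2. WAVE FIELDS AND RANDOM SAMPLING

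Let $D$ be the open unit ball, and put
$$N=\kappa^{d-1},\qquad \gamma=\kappa^{(d-3)/2},\qquad\text{so that}\quad \kappa^2\gamma^2=N .$$
A *wave* in an open set is a solution of $\Delta u+\kappa^2u=0$ there. Let $\Phi_\zeta$ be the outgoing fundamental solution of $-(\Delta+\zeta^2)$. It equals $\frac{\mathrm i}{4}H_0^{(1)}(\zeta|x|)$ for $d=2$ and $e^{\mathrm i\zeta|x|}/(4\pi|x|)$ for $d=3$. The *direct signal* is $\Phi=\Phi_\kappa$, whose amplitude at unit distance is of order $\gamma$.

Let $J(t)$ be the Bessel function $J_0(t)$ for $d=2$, and $\sin t/t$ for $d=3$. Then $\operatorname{Im}\Phi(x)$ is a constant multiple of $\kappa^{d-2}J(\kappa|x|)$. We use four standard facts.

**(F1) Asymptotics.** Let $0\le\arg\zeta\le\pi/4$, $t=|x|$, and $\theta=(3-d)\pi/4$. For a constant $c_d>0$,
$$\Phi_\zeta(x)=c_d\,\zeta^{(d-3)/2}t^{-(d-1)/2}e^{\mathrm i(\zeta t+\theta)}\big(1+O(\min\{1,|\zeta t|^{-1}\})\big).$$
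If $|\zeta|t\ge1$, then $|\nabla\Phi_\zeta(x)|\le C(|\zeta|/t)^{(d-1)/2}e^{-t\operatorname{Im}\zeta}$.

**(F2) Resolvent bound** [Agmon 1975]. For $\kappa\ge1$, convolution with $\Phi$ has norm at most $C/\kappa$ on $L^2(2D)$. Hence convolution with $J(\kappa|\cdot|)$ has norm at most $C/N$ there.

**(F3) Point values.** If $u$ is a wave in $B(x,\eta)$ and $\eta\ge1/\kappa$, then
$$|u(x)|^2\le CN\eta^{-1}\int_{B(x,\eta)}|u|^2 .$$
Indeed, the mean of $u$ over the sphere of radius $t$ about $x$ is $J(\kappa t)u(x)$, and $\int_0^\eta J(\kappa t)^2t^{d-1}dt\ge c\eta/N$.

**(F4) Concentration** [Tropp 2015, Theorem 7.3.1; Minsker 2017]. Let $v_1,\dots,v_M$ be i.i.d. vectors in a separable Hilbert space, with $\|v_i\|^2\le b$, $b\ge1$, and $\|\mathbb E\,v_1\otimes v_1\|\le1$. Then
$$P\Big(\Big\|\frac1M\sum_i v_i\otimes v_i-\mathbb E\,v_1\otimes v_1\Big\|>\frac12\Big)\le Cb\,e^{-cM/b}.$$

## 3. LOCALIZATION IN UNKNOWN MULTIPATH

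### 3.1 Problem Statement

Fix constants $r>0$ and $\Lambda\ge5$. The sensors $X_1,\dots,X_m$ have i.i.d. positions $x_i\in D$ with an unknown density $\rho\le\Lambda$. The positions $x_1,\dots,x_n$ are given. For $i\ne j$, sensor $X_i$ receives from $X_j$ the signal
$$S_{ij}=a_i\,b_j\,\big(G(x_i,x_j)+\xi_{ij}\big). \tag{1}$$

The gains $a_i,b_i\in\mathbb C$ are unknown. Their moduli lie in $[1/\Lambda,\Lambda]$, and the pairs $(|a_i|,|b_i|)$ are i.i.d. and independent of the positions. Their phases are arbitrary. The errors $\xi_{ij}$ are i.i.d., centered, and independent of the positions and moduli, with $\mathbb E|\xi_{ij}|^2\le\sigma^2\gamma^2$.

The *environment* $G$ is a fixed unknown measurable function, and its *echo* is $H(x,y)=G(x,y)-\Phi(x-y)$. Let $\kappa\le R\le e^{\sqrt\kappa}$. We call a point $x$ *clear* if the ball $B=B(x,r)$ lies in $D$ and the following hold.

- On $B$, the density $\rho$ is $\Lambda$-Lipschitz and at least $1/\Lambda$.
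- For every $y\in D$, both $H(\cdot,y)$ and $H(y,\cdot)$ are waves in $B$, with $L^2(B)$ norm at most $R\gamma$.

The Green's function of a linear scalar medium that is homogeneous in $B$ has an echo that is a wave in $B$, whatever walls, scatterers, or absorbers lie outside. We assume nothing about links with both ends outside $B$. We want to locate the sensors at clear points, without being told which these are.

The algorithm knows $\kappa$, $r$, $\Lambda$, and a target accuracy $\epsilon\in(0,1]$. From now on, $c$ and $C$ denote positive constants depending only on $d,r,\Lambda$.

### 3.2 Algorithm Description

Put $M=\lfloor m/(2n)\rfloor$. Using only their indices, divide $2Mn$ of the sensors into $n$ disjoint groups. Group $\beta$ has $M$ receivers and $M$ transmitters, and its first receiver is the base sensor $X_\beta$.

Within a group, let $S$ be the $M\times M$ matrix of signals from the transmitters to the receivers. Let $s(X)$ be the row vector of signals that a sensor $X$ receives from the transmitters. The second-tier linear kernel would be $s(X)s(X')^*$. We use instead
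$$K_\beta(X,X')=s(X)\,(S^*S+\mu^2I)^{-1}s(X')^*,\qquad \mu=M\ell/\kappa . \tag{2}$$
The small parameter $\ell$ will be the attenuation length of the fictitious medium.

For coarse localization, we associate with $X_\beta$ the region
$$\mathcal C_\beta=\big\{z:\ |z-x_\beta|<\ell\ \text{ or }\ |\sin(\kappa|z-x_\beta|+\theta)|>\eta\big\}.$$
Its complement is a system of thin rings, half a wavelength apart. A sensor $X$ outside group $\beta$ *accepts* $\mathcal C_\beta$ if
$$\mu\,|K_\beta(X,X_\beta)|\ge\tau\gamma_\ell,\qquad \gamma_\ell=\gamma\ell^{-(d-1)/2}.$$
Otherwise it draws no conclusion from this group.

For fine-grained localization, let $\mathcal N$ be an $(\eta/\kappa)$-net of $D$ with at most $C(\kappa/\eta)^d$ points. The estimate $\hat x$ is a point of $\mathcal N$ that lies in the largest number of accepted regions. The parameters $\tau,\eta\asymp\epsilon$ and $\ell\asymp\epsilon^{3/2}$ are fixed in the analysis.

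### 3.3 Localization Error Analysis

We first find the value of the kernel, and then analyze the voting. Assume throughout that
$$\ell\le c,\qquad \kappa\ge\ell^{-5},\qquad \sigma\le\ell^{3/2},\qquad M\ge N\,(C\log\kappa\log R+\ell^{-4}), \tag{3}$$
with $c$ small enough and $C$ large enough.

Fix a group and a sensor $X$ outside it. Condition on the position $x_0$ of $X$, assumed clear, and on the modulus of its gain $a_0$. Write $B=B(x_0,r)$. Relabel the positions and gains of the receivers as $(x_i,a_i)$ and those of the transmitters as $(y_t,b_t)$, for $1\le i,t\le M$. Thus $x_1$ is the position of the base sensor. Unmarked norms of functions are $L^2$ norms.

*Step 1: Reduction to a trial solution.* The phases of the gains do not affect $|K_\beta|$, so we take all gains positive. Let $\omega=(\mathbb Ea_1^2\,\mathbb Eb_1^2)^{1/2}$. Dividing the gains by their root mean squares, and $\mu$ by $\omega$, leaves $K_\beta$ unchanged. We may therefore assume $\mathbb Ea_i^2=\mathbb Eb_t^2=1$, with $\mu$ in (2) replaced by
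$$\mu'=M/\nu,\qquad \nu=\omega\kappa/\ell .$$

Put $s=s(X)$ and define the row vectors
$$f=\mu's(S^*S+\mu'^2I)^{-1},\qquad k=s(S^*S+\mu'^2I)^{-1}S^* .$$
Then $k_1=K_\beta(X,X_\beta)$, and
$$(f,k)\begin{pmatrix}\mu'I&-S^*\\ S&\mu'I\end{pmatrix}=(s,0).$$
This matrix is $\mu'I$ plus a skew-Hermitian matrix, so its inverse has norm at most $1/\mu'$. Hence any row vectors $\tilde f,\tilde k$ satisfy
$$\mu'^2\|k-\tilde k\|^2\le\|s-\tilde kS-\mu'\tilde f\|^2+\|\tilde fS^*-\mu'\tilde k\|^2 . \tag{4}$$
This holds however large $S$ is. It remains to find trial vectors with small residuals.

*Step 2: Sources that produce no echo.* Put $\rho_0=\rho(x_0)$ and $\alpha=\omega\rho_0/2\in[c,C]$. Define $\zeta$ in the first quadrant by $\zeta^2=\kappa^2+\mathrm i\nu\rho_0$. Then
$$\zeta=\kappa+\mathrm i\alpha/\ell+O(\kappa^{-1}\ell^{-2}).$$
Take a fixed smooth cutoff $\chi$, equal to $1$ on $B(x_0,r/4)$ and supported in $B(x_0,r/2)$. Define real functions $g,h$ by $g+\mathrm ih=\chi\,\Phi_\zeta(\cdot-x_0)$. Then
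$$-(\Delta+\kappa^2)(g+\mathrm ih)=\delta_{x_0}+\mathrm i\nu\rho_0(g+\mathrm ih)+V,$$
where $V=-2\nabla\chi\cdot\nabla\Phi_\zeta(\cdot-x_0)-\Phi_\zeta(\cdot-x_0)\Delta\chi$. Define real functions supported in $B(x_0,r/2)$ by
$$\phi=(\nu\rho_0h-\operatorname{Re}V)/\rho,\qquad \phi'=(\nu\rho_0g+\operatorname{Im}V)/\rho .$$
Taking real and imaginary parts gives
$$-(\Delta+\kappa^2)g=\delta_{x_0}-\phi\rho,\qquad -(\Delta+\kappa^2)h=\phi'\rho .$$

Both $g$ and $h$ have compact support in $B$. So convolving the right sides with $\Phi$ returns $g$ and $h$, and testing them against any wave in $B$ gives zero. Since the echo is a wave in $B$, we obtain, almost everywhere in $D$,
$$G(x_0,y)-\int G(x,y)\phi(x)\rho(x)\,dx=g(y),\qquad \int G(x,y)\phi'(y)\rho(y)\,dy=h(x). \tag{5}$$
The echo does not appear on the right sides.

We need some norm estimates. Write $t=|x-x_0|$. By (F1),
$$|\Phi_\zeta(x-x_0)|\le C\gamma t^{-(d-1)/2}e^{-ct/\ell}.$$
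The squared norm of this function is at most $C\gamma^2\ell$. After multiplication by $t$, it is at most $C\gamma^2\ell^3$. Also $\|V\|\le C\kappa\gamma e^{-c/\ell}$, and $|\rho_0/\rho-1|\le Ct$ on $B$. Therefore
$$\|\phi/\nu-h\|^2+\|\phi'/\nu-g\|^2\le C\gamma^2\ell^3,\qquad \|\phi\|^2+\|\phi'\|^2\le CN/\ell . \tag{6}$$

Define
$$W(t)=\gamma\,t^{-(d-1)/2}e^{-\alpha t/\ell}\sin(\kappa t+\theta).$$
By (F1) and the expansion of $\zeta$,
$$|\operatorname{Im}\Phi_\zeta(x-x_0)-c_dW(t)|\le C\gamma t^{-(d-1)/2}e^{-ct/\ell}\Big(\min\Big\{1,\frac1{\kappa t}\Big\}+\frac{1+t}{\kappa\ell^2}\Big).$$
We square and integrate, using $\kappa\ge\ell^{-3}$. The cutoff contributes at most $C\gamma^2\ell^3$, because $1-\chi$ is supported where $t\ge r/4$. Thus
$$\|h-c_dW(|\cdot-x_0|)\|^2\le C\gamma^2\ell^3 . \tag{7}$$

*Step 3: Placing the sources on the sensors.* Replacing the integrals in (5) by plain sample averages is not enough, since the echo would multiply the sampling error by $R$. We correct the weights so that the echo still cancels.

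For real vectors, and for functions evaluated at the receivers, write
$$\langle u,v\rangle_M=\frac1M\sum_{i:\,x_i\in B}a_i^2u_iv_i ,$$
with seminorm $\|\cdot\|_M$. Let $L=\lceil\log_2(R^2N)\rceil$, so that $L\le C\log R\le C\sqrt\kappa$. For $0\le j\le L$, let $B_j$ be the ball about $x_0$ of radius $3r/4+jr/(4L)$. Let $\mathcal H_j$ be the Hilbert space of real waves in $B_j$ with norm $\|u\|_j^2=\int_{B_j}u^2\rho$.

For $x\in B_j$ and $j<L$, (F3) shows that evaluation at $x$ on $\mathcal H_{j+1}$ is represented by a vector $e_x$ with $\|e_x\|^2\le CNL$. Apply (F4) to $v_i=a_i\mathbb I(x_i\in B_j)e_{x_i}$. The operator $\mathbb E\,v_1\otimes v_1$ has quadratic form $\|u\|_j^2\le\|u\|_{j+1}^2$. Outside an event of probability $CNLe^{-cM/(NL)}$, we obtain
$$\|u\|_j^2\le\|u\|_M^2+\tfrac12\|u\|_{j+1}^2\qquad\text{for all }u\in\mathcal H_L .$$
Iterating over $j$ gives
$$\|u\|_0^2\le2\|u\|_M^2+2^{-L}\|u\|_L^2\qquad\text{for all }u\in\mathcal H_L . \tag{8}$$

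Apply (F4) also to $v_i=c\kappa a_i\Phi(x_i-\cdot)\in L^2(\rho)$. Its hypotheses hold with $b=CN$, by (F1) and (F2). Outside an event of probability $CNe^{-cM/N}$, every real vector $\psi$ that vanishes at the receivers outside $B$ satisfies
$$\Big\|\frac1M\sum_ia_i^2\psi_i\Phi(x_i-\cdot)\Big\|_{L^2(\rho)}\le\frac C\kappa\|\psi\|_M . \tag{9}$$

Let $\mathcal E$ be the event that all $L+1$ applications of (F4) succeed. By (3), $P(\mathcal E)\ge1-1/\kappa$. The event is invariant under permutations of the receivers.

Now consider the sampling error
$$T(u)=\int\phi u\rho-\langle\phi,u\rangle_M$$
as a functional on $\mathcal H_0$. It is an average of $M$ centered i.i.d. functionals. On $\mathcal H_0$, evaluation at a point of the support of $\phi$ has squared norm at most $CN$, by (F3). Hence
$$\mathbb E\|T\|^2\le C(N/M)\|\phi\|^2\le C\ell^3N .$$

On $\mathcal E$, (8) bounds $|T(u)|$ by $\|T\|(2\|u\|_M^2+2^{-L}\|u\|_L^2)^{1/2}$. Apply the Riesz representation theorem for this last norm on $\mathcal H_L$. It gives a real vector $\psi$, vanishing at the receivers outside $B$, such that
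$$\|\psi\|_M\le\sqrt2\,\|T\|,\qquad |T(u)-\langle\psi,u\rangle_M|\le2^{-L/2}\|T\|\,\|u\|_L\quad(u\in\mathcal H_L). \tag{10}$$
Define the weights $w_i=\phi(x_i)+\psi_i$ and the error
$$Y(y)=\frac1M\sum_ia_i^2w_iG(x_i,y)-\int G(x,y)\phi(x)\rho(x)\,dx .$$

Split $Y$ into three parts.

- *The echo.* Apply (10) to the real and imaginary parts of $H(\cdot,y)$. This part is at most $C2^{-L/2}R\gamma\|T\|\le C\|T\|/\kappa$, for every $y$.
- *The direct signal with weights $\psi_i$.* By (9) and (10), its $L^2(\rho)$ norm is at most $C\|T\|/\kappa$.
- *The direct signal with weights $\phi(x_i)$, minus its integral.* This is a centered i.i.d. average. Its expected squared $L^2(\rho)$ norm is at most $C\gamma^2\|\phi\|^2/M\le C\gamma^2\ell^3$.

Since $N/\kappa^2=\gamma^2$ and $\nu\asymp\kappa/\ell$, we conclude that
$$\mathbb E\Big[\mathbb I_{\mathcal E}\Big(\|Y\|_{L^2(\rho)}^2+\nu^{-2}\|\psi\|_M^2\Big)\Big]\le C\gamma^2\ell^3,\qquad \mathbb E\big[\mathbb I_{\mathcal E}\|w\|_M^2\big]\le CN/\ell . \tag{11}$$

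The same construction applies to the transmitters, with $\phi'$, $b_t$, and $G(x,\cdot)$. It gives an event $\mathcal E'$, real weights $w'_t$, and an error function $Y'$ with the same bounds. The unprimed objects depend only on the positions and gains of the receivers, and the primed ones only on those of the transmitters.

*Step 4: The residuals.* In (4), take
$$\tilde k_i=a_0a_iw_i/M,\qquad \tilde f_t=a_0b_tw'_t/M .$$
By (5), the coordinates of the two residuals are
$$a_0b_t\Big[\big(g(y_t)-w'_t/\nu\big)-Y(y_t)+\xi_{0t}-\frac1M\sum_ia_i^2w_i\xi_{it}\Big]$$
and
$$a_0a_i\Big[\big(h(x_i)-w_i/\nu\big)+\overline{Y'(x_i)}+\frac1M\sum_tb_t^2w'_t\overline{\xi_{it}}\Big].$$

We bound the mean square of each term on $\mathcal E\cap\mathcal E'$, averaged over the free index.

- The terms in parentheses contribute at most $C\gamma^2\ell^3$, by (6) and (11).
- The same bound holds for $Y(y_t)$ and $Y'(x_i)$, by (11) and the independence of the transmitters from the receivers.
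- The noise is independent of the weights. It contributes at most $C\sigma^2\gamma^2(1+N/(M\ell))\le C\gamma^2\ell^3$.

We have $\mu'\tilde k_i=a_0a_iw_i/\nu$. So (4), together with (6), (7), and (11), gives
$$\mathbb E\Big[\mathbb I_{\mathcal E\cap\mathcal E'}\frac1M\sum_i\big|\mu'k_i-c_da_0a_iW(|x_i-x_0|)\big|^2\Big]\le C\gamma^2\ell^3 .$$
The receivers are exchangeable, so the same bound holds for the term $i=1$ alone. Returning to the original labels, and writing $A$ for the factor $c_d\omega a_0a_1$, we have shown the following.

**Proposition 3.1.** *Assume the model of Section 3.1 and condition (3). Let $X$ be a sensor outside group $\beta$, at a clear point $x_0$. There are a number $\alpha\in[c,C]$, a random factor $A\in[c,C]$, and an event $\mathcal G$ of probability at least $1-2/\kappa$ such that*
$$\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\mu|K_\beta(X,X_\beta)|-A\,\big|W(|x_\beta-x_0|)\big|\Big)^2\Big]\le C\gamma^2\ell^3,$$
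*where $W(t)=\gamma t^{-(d-1)/2}e^{-\alpha t/\ell}\sin(\kappa t+\theta)$.*

The mean square of $W(|x_\beta-x_0|)$ is of order $\gamma^2\ell$. The relative error is therefore $O(\ell)$, in every environment.

*Step 5: Voting.* Choose a constant $C_1\ge1$ such that
$$A|W(t)|\le C_1\gamma_\ell|\sin(\kappa t+\theta)|\quad\text{for }t\ge\ell/2,$$
$$A|W(t)|\ge C_1^{-1}\gamma_\ell|\sin(\kappa t+\theta)|\quad\text{for }\ell\le t\le2\ell .$$
Set $\tau=\epsilon/(20C_1)$ and $\eta=\tau/(4C_1)$.

Call group $\beta$ *faulty* if $\mu|K_\beta(X,X_\beta)|$ and $A|W(|x_\beta-x_0|)|$ differ by at least $\tau\gamma_\ell/2$. By Proposition 3.1 and Markov's inequality, this has probability at most $C\ell^{d+2}/\epsilon^2$. Say that group $\beta$ *objects* to a point $z$ if $\mathcal C_\beta$ is accepted and $z\notin\mathcal C_\beta$. The estimate $\hat x$ is a point of $\mathcal N$ with the fewest objections.

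Let $z_0\in\mathcal N$ be within $\eta/\kappa$ of $x_0$. Suppose $z_0\notin\mathcal C_\beta$. Then $t=|x_\beta-x_0|$ satisfies $t\ge\ell/2$ and $|\sin(\kappa t+\theta)|\le2\eta$, so $A|W(t)|\le\tau\gamma_\ell/2$. Hence only faulty groups object to $z_0$.

Now let $z$ be at distance $q\ge\epsilon/\kappa$ from $x_0$. Put $t=|x_\beta-x_0|$ and $t'=|x_\beta-z|$. A group that is not faulty objects to $z$ whenever
$$\ell\le t\le2\ell,\quad |\sin(\kappa t+\theta)|\ge\epsilon/10,\quad t'\ge\ell,\quad |\sin(\kappa t'+\theta)|\le\eta . \tag{12}$$
Indeed, the first two conditions give $A|W(t)|\ge2\tau\gamma_\ell$, and the last two give $z\notin\mathcal C_\beta$.

We estimate the probability of (12). In the coordinates $(t,t')$, volume has density $c\,\varrho^{d-3}tt'/q$ on the set $|t'-q|\le t\le t'+q$. Here $\varrho\le t$ is the distance to the line through $x_0$ and $z$. Restrict $t'$ to $[q\vee\ell,\ (q\vee\ell)+\ell]$ and $t$ to $[\ell,2\ell]$. Then three estimates hold.

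- The density is at least $c\ell^{d-2}(q\vee\ell)/q$.
- For each $t'$, the admissible values of $t$ form an interval of length at least $q\wedge\ell\ge\epsilon/\kappa$. At least half of any such interval has $|\sin(\kappa t+\theta)|\ge\epsilon/10$.
- The values of $t'$ with $|\sin(\kappa t'+\theta)|\le\eta$ have measure at least $c\eta\ell$.

Since $(q\vee\ell)(q\wedge\ell)=q\ell$ and $\rho\ge1/\Lambda$ on $B$, event (12) has probability at least $p=c\epsilon\ell^d$.

Choose $\ell=c'\epsilon^{3/2}$, with $c'$ so small that a group is faulty with probability at most $p/4$. Each group then objects to $z_0$ with probability at most $p/4$, and to $z$ with probability at least $3p/4$.

There are $n'\ge n-1$ groups not containing $X$. Given $x_0$ and $|a_0|$, their objections are independent. Apply Chernoff's inequality and a union bound over $\mathcal N$. Outside an event of probability $C(\kappa/\eta)^de^{-cn'p}$, the point $z_0$ has fewer than $n'p/2$ objections, while every $z\in\mathcal N$ with $|z-x_0|\ge\epsilon/\kappa$ has more.

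Finally, $p\ge c\epsilon^{11/2}$ and $\ell^{-5}\le C\epsilon^{-15/2}$. The hypotheses below therefore imply (3) and make this probability at most $\delta$. This establishes our main result.

**Theorem 3.2.** *Assume the model of Section 3.1. Let $\epsilon,\delta\in(0,1]$, and put $C_\epsilon=C\epsilon^{-8}$ for a sufficiently large $C=C(d,r,\Lambda)$. Suppose that $\kappa\ge C_\epsilon$, $\sigma\le1/C_\epsilon$, and*
$$n\ge C_\epsilon\log(\kappa/\delta),\qquad m\ge C_\epsilon\,n\,\kappa^{d-1}\log\kappa\,\log R .$$
*Then, for every environment and every sensor of unknown location, conditionally on that sensor being at any given clear point $x$,*
$$P\big(|\hat x-x|<\epsilon/\kappa\big)\ge1-\delta .$$

We note three consequences.

1. Fix $\epsilon$, let $R$ be a power of $\kappa$, and take $\delta=m^{-2}$. Then $O(\log\kappa)$ base sensors and $O(\kappa^{d-1}\log^3\kappa)$ sensors in all locate every clear sensor simultaneously, with probability at least $1-1/m$.
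2. The strength of the echoes enters only through $\log R$. The number and shapes of the obstacles do not enter.
3. For fixed $\epsilon$ and $\delta$, the number of regions has the optimal order $\log\kappa$. A clear ball contains order $\kappa^d$ positions to be distinguished, and each region supplies at most one bit.

## 4. ALGORITHM DETAILS AND COMPUTATIONAL COST

Training solves one $M\times M$ linear system per group, at a total cost of $O(nM^3)$ arithmetic operations. It uses no positions and can be done at a central station. Each sensor then computes $n$ inner products of length $M$ from its own readings, in time $O(m)$. Searching the net takes a further $O(n(\kappa/\epsilon)^d)$ operations. Figure 1 summarizes the procedure.

> **Localization algorithm**
>
> **Input:** the signals $S_{ij}$; the positions $x_1,\dots,x_n$; $\kappa$, $r$, $\Lambda$, $\epsilon$.
>
> **Output:** an estimate $\hat x$ for each remaining sensor $X$.
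>
> 1. Form the $n$ groups. For group $\beta$, compute $v_\beta=\mu(S^*S+\mu^2I)^{-1}s(X_\beta)^*$.
> 2. For each group not containing $X$, accept $\mathcal C_\beta$ if $|s(X)v_\beta|\ge\tau\gamma_\ell$.
> 3. Return a point of $\mathcal N$ lying in the largest number of accepted regions.

Fig. 1. The localization algorithm.

The receivers need not measure phase. Suppose that two sensors $t,t'$ can transmit together with a controlled shift in relative phase, much as in radio interferometric positioning [Maróti et al. 2005]. Four strength readings then give
$$S_{it}\overline{S_{it'}}=\frac14\sum_{q=0}^3\mathrm i^q\,\big|S_{it}+\mathrm i^qS_{it'}\big|^2 .$$
These products determine each row of the signal matrix up to a phase, which does not affect the algorithm. So Theorem 3.2 also holds for such data, provided that the coefficients (1), including their errors, stay fixed during the readings.

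## 5. LOWER BOUNDS

In this section $\rho$ is uniform on $D$, all gains equal $1$, and $r=1/2$. Every sensor except $X_m$ is a base sensor. We call an environment *admissible* if its echo is a wave in $D$ in each variable, with $L^2(D)$ norm at most $R\gamma$ for every value of the other variable. All points with $|x|\le1/2$ are then clear. Limits are taken as $\kappa\to\infty$.

### 5.1 The Number of Sensors

Let $m\le N/\log^3\kappa$. We construct a random echo that is unchanged by $x\mapsto-x$ and that hides the direct signal on all links at once. This requires waves to take prescribed values at all the sensors without being too large, so we begin with a Gram matrix.

*Clusters.* Let $\mathcal P=\{\pm x_i:1\le i\le m\}$ and $r_0=\kappa^{-1}(\log\kappa)^{5/(2d-2)}$. Consider the following conditions:

- all $|x_i|>r_0$;
- the points of $\mathcal P$ are at least $\kappa^{-2}$ apart;
- no point of $\mathcal P$ has two others within distance $r_0$.

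They fail with probability at most $C(mr_0^d+m^2\kappa^{-2d}+m^3r_0^{2d})=o(1)$. When they hold, $\mathcal P$ splits into clusters $Q$ of one or two points. Two points lie in different clusters exactly when they are more than $r_0$ apart.

For real coefficients $(\lambda_p)_{p\in\mathcal P}$, put
$$E_Q=\sum_{p,p'\in Q}\lambda_p\lambda_{p'}J(\kappa|p-p'|).$$
We have $J\ge-1/2$ and $1-J(s)\ge c\min\{1,s^2\}$. So a pair at distance $s/\kappa$ satisfies
$$E_Q\ge c\big[(\lambda_p+\lambda_{p'})^2+\min\{1,s^2\}(\lambda_p-\lambda_{p'})^2\big]. \tag{13}$$
In particular, $E_Q\ge c\kappa^{-2}\sum_{p\in Q}\lambda_p^2$ for every cluster.

Let $u$ be a real wave in $\mathbb R^d$. Interior elliptic estimates bound the function $z\mapsto u(p+z/\kappa)$ and its gradient on $|z|\le1$ by its $L^2$ norm on $|z|\le2$. Expand in the sum and difference of the two coefficients and use (13). This gives
$$\Big|\sum_{p\in Q}\lambda_pu(p)\Big|^2\le CE_Q\sum_{p\in Q}\int_{|z|\le2}u(p+z/\kappa)^2dz .$$
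By the Riesz theorem, there are functions $f_p$ on $\{|z|\le2\}$ such that, for all these waves,
$$\sum_{p\in Q}\lambda_pu(p)=\sum_{p\in Q}\int f_p(z)u(p+z/\kappa)\,dz,\qquad \sum_{p\in Q}\|f_p\|^2\le CE_Q .$$

For $|v|\le4$, define the matrix
$$F^v_{pp'}=\mathbb I(|p-p'|>r_0)\,J(|\kappa(p-p')+v|).$$
The function $J(\kappa|x-x'|)$ is a wave in each variable, so we may apply the representation twice. With Cauchy–Schwarz, it gives
$$\Big|\sum_{Q\ne Q'}\sum_{p\in Q,\,p'\in Q'}\lambda_p\lambda_{p'}J(\kappa|p-p'|)\Big|\le C\Big(\iint_{|z|,|z'|\le2}\|F^{z-z'}\|^2\,dz\,dz'\Big)^{1/2}\sum_QE_Q . \tag{14}$$

*Interaction between clusters.* We show that $\mathbb E\|F^v\|^2=o(1)$, uniformly in $v$. The matrix has four blocks of the form $(f(x_i,x_k))_{i,k}$, one for each choice of signs. Since $|J(s)|\le Cs^{-(d-1)/2}$,
$$\|f\|_\infty\le C\log^{-5/4}\kappa,\qquad \|f(x,\cdot)\|_{L^2(\rho)}^2+\|f(\cdot,x)\|_{L^2(\rho)}^2\le C/N .$$
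By (F2), the integral operator with kernel $f$ has norm at most $C/N+Cr_0^d\le C/N$.

The diagonal of a block has norm at most $\|f\|_\infty$. Its off-diagonal part is four times the average of its restrictions to $I\times I^c$, over all subsets $I$ of the indices. By Jensen's inequality, it suffices to bound $\mathbb E\|F'\|^2$, where $F'=(f(x_i,x'_k))_{i,k}$ and $(x'_k)$ is an independent copy of the sample.

Independent positive semidefinite $m\times m$ matrices $Y_k$ satisfy [Tropp 2016, Theorem 5.1]
$$\mathbb E\Big\|\sum_kY_k\Big\|\le2\Big\|\sum_k\mathbb EY_k\Big\|+C\log(2m)\,\mathbb E\max_k\|Y_k\| .$$
Apply this to the outer products of the columns of $F'$, given $(x_i)$. It yields
$$\mathbb E\|F'\|^2\le2m\,\mathbb E\Big\|\sum_if(x_i,\cdot)\otimes f(x_i,\cdot)\Big\|+C\log\kappa\ \mathbb E\max_k\sum_if(x_i,x'_k)^2 .$$

For the first expectation, enlarge the sample to $\lceil CN\log\kappa\rceil$ points, which only increases the norm. Apply (F4) to $v_i=cNf(x_i,\cdot)$, with $b=N$, and use $\|v_i\|^2\le N$ on the exceptional event. The expectation is at most $C\log\kappa/N$. By the scalar Chernoff bound, the second expectation is at most $C(m/N+\|f\|_\infty^2\log\kappa)$. Hence
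$$\mathbb E\|F'\|^2\le C(m/N)\log\kappa+C\log^{-1/2}\kappa=o(1).$$

With probability $1-o(1)$, therefore, the right side of (14) is at most $\frac12\sum_QE_Q$ for all coefficients. The matrix $(J(\kappa|p-p'|))_{p,p'\in\mathcal P}$ then has smallest eigenvalue at least $c\kappa^{-2}$. Put
$$\Sigma(x,x')=J(\kappa|x-x'|)+J(\kappa|x+x'|).$$
Restricting to coefficients with $\lambda_{-p}=\lambda_p$ shows that the matrix $\Sigma=(\Sigma(x_i,x_k))_{i,k}$ satisfies
$$\Sigma\succeq c\kappa^{-2}I . \tag{15}$$

*The environment.* The kernel $\Sigma(x,x')$ is the average of $2\cos(\kappa e\cdot x)\cos(\kappa e\cdot x')$ over unit vectors $e$. Let $U(x,y)$ be a centered real Gaussian field with covariance $\Sigma(x,x')\Sigma(y,y')$, independent of the sensors. Almost surely it is an even wave in each variable. Set
$$G(x,y)=\operatorname{Re}\Phi(x-y)+\kappa^6\big(U(x,y)+U(y,x)\big).$$

By (F3),
$$\sup_{y\in D}\|U(\cdot,y)\|_{L^2(D)}^2\le CN\|U\|_{L^2(D\times2D)}^2 ,$$
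and the right side has expectation at most $C\kappa^2$. The same holds with the variables exchanged. Since $\operatorname{Im}\Phi$ is a wave and $\gamma\ge\kappa^{-1/2}$, the environment is admissible for $R=\kappa^9$ with probability $1-o(1)$.

Given the positions, the noiseless signals are distributed as the off-diagonal entries of
$$\Theta+\kappa^6\,\Sigma^{1/2}(Z+Z^T)\Sigma^{1/2}.$$
Here $Z$ has i.i.d. standard normal entries. The matrix $\Theta$ has zero diagonal and off-diagonal entries $\operatorname{Re}\Phi(x_i-x_k)$.

Replacing $x_m$ by $-x_m$ leaves $\mathcal P$ and $\Sigma$ unchanged. It changes $\Theta$ by a symmetric matrix of Frobenius norm at most $C\sqrt m\,\kappa^2\le C\kappa^3$, by (F1) and the separation of $\mathcal P$. By (15), this change is reproduced by shifting $Z$ by a matrix of Frobenius norm at most $C\kappa^{-6}\kappa^2\kappa^3=C/\kappa$. The two laws of the data are therefore within $C/\kappa$ in total variation.

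No estimate is at distance less than $|x_m|$ from both $x_m$ and $-x_m$. The event $1/4\le|x_m|\le1/2$ has constant probability, so conditioning on it keeps all exceptional probabilities $o(1)$. Averaging over $U$, we arrive at the following.

**Theorem 5.1.** *Let $R=\kappa^9$ and $m\le\kappa^{d-1}/\log^3\kappa$. Suppose that the deployment is uniform, all gains equal $1$, there is no noise, and all positions except $x_m$ are known. For every estimator there is an admissible environment, fixed before the deployment, in which*
$$P\Big(|\hat x_m-x_m|\ge\tfrac14\ \Big|\ \tfrac14\le|x_m|\le\tfrac12\Big)\ge\tfrac12-o(1).$$
*The environment can be taken real and symmetric.*

Some methods use only the signals among the base sensors and between them and the sensor being located. These include fingerprinting and the local implementation of Nguyen et al. [2005]. Taking $m=n+1$ shows that they need order $\kappa^{d-1}/\log^3\kappa$ base sensors in the worst case. Theorem 3.2 needs $O(\log\kappa)$, because it also uses the signals among sensors of unknown location.

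### 5.2 Signal Strength on Single Links

Suppose that only the moduli $|S_{ij}|$ are observed, and that the errors are circular complex Gaussian with variance $\sigma^2\gamma^2>0$. Write $x^{(1)}$ for the first coordinate of $x$. For large $\kappa$, the environment
$$G(x,y)=\operatorname{Re}\Phi(x-y)+\tfrac{\mathrm i}{4}R\gamma\cos(\kappa x^{(1)})\cos(\kappa y^{(1)})$$
is admissible. Fix $x_*$ with $|x_*|=1/2$ and $x_*^{(1)}=0$, and put $u(y)=\gamma^{-1}\max_\pm|\Phi(\pm x_*-y)|$.

The values $G(x_*,y)$ and $G(-x_*,y)$ have the same imaginary part. Their moduli therefore differ by at most
$$\frac{2\gamma\,u(y)^2}{R\,|\cos(\kappa y^{(1)})|}.$$
The law of $|G+\xi|$ depends only on $|G|$, and it is $C/(\sigma\gamma)$-Lipschitz in $|G|$ for the total variation distance. Use $\min\{1,s\}\le\sqrt s$. For a link to a sensor at $y$, the two laws are then within
$$C(\sigma R)^{-1/2}\,u(y)\,|\cos(\kappa y^{(1)})|^{-1/2}.$$

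By (F1) and Hölder's inequality with exponents $5/2$ and $5/3$, the average of this bound over $y\in D$ is at most $C(\sigma R)^{-1/2}$. Summing over the $2(m-1)$ links that involve $X_m$ gives the following.

**Proposition 5.2.** *Suppose that only $|S_{ij}|$ is observed, with circular Gaussian errors of variance $\sigma^2\gamma^2$. Let $\kappa$ be large and $m\le c\sqrt{\sigma R}$. In the environment above, every estimator errs by at least $1/2$, with probability at least $1/3$, at one of the clear points $x_m=\pm x_*$. This holds even if the environment and all other positions are known.*

## 6. DISCUSSION

In the model of Section 3.1, unknown multipath of polynomially bounded strength can be overcome with about $\kappa^{d-1}$ sensors, and in the worst case not with substantially fewer. The algorithm keeps the architecture of kernel-based localization: a kernel computed from the signal matrix, a classifier for each region, and a local vote. The wave equation determines how the kernel should be normalized and which regions should be used.

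The result has limits. It treats scalar waves and isotropic point sensors that do not themselves scatter. It requires a clear ball of fixed radius and noise below the direct signal. The constants are not optimized, and we report no experiments. The environments in Section 5 are admissible and reciprocal, but we have not realized them by particular arrangements of walls, and typical buildings may be easier.

The upper and lower bounds on the number of sensors differ by a factor of $\log^6\kappa$. We also do not know whether, above the threshold, the error can be reduced to the Cramér–Rao bound for free space. Extending Proposition 3.1 to electromagnetic fields with unknown antenna patterns is a natural next step.
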